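# A Short Proof of the Conditional Delta-Method for Resampling Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation and bootstrap procedures are often justified by transferring a conditional limit theorem from an empirical process to a functional of it. Munko and Dobler (2024) proved such a transfer for uniformly Hadamard differentiable functionals, allowing non-measurable maps, a moving centering, and different limits for the original and the resampled process. We give a short, self-contained proof of their theorem, including its assertion on asymptotic measurability. The proof consists of one Lipschitz envelope of the test function and an application of dominated convergence. It needs no joint convergence, no extension of the derivative, and no unconditional delta-method or continuous mapping theorem.

## 1 Introduction

When several samples are compared, critical values are often obtained by permuting or bootstrapping the pooled data. The resampled statistic is then a functional $\phi$ of a resampled empirical measure $\widehat{\mathbb P}_n$, which fluctuates around a random point $\mathbb P_n$. Its analysis calls for a delta-method that works conditionally on the data.

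For the one-sample bootstrap, such results are given in Section 3.10.3 of van der Vaart and Wellner (2023). Beutner and Zähle (2016) treated uniformly quasi-Hadamard differentiable functionals under measurability assumptions. A version suited to multiple sample problems is Theorem 4 of Munko and Dobler (2024). Their proof expands $\phi(\widehat{\mathbb P}_n)$ and $\phi(\mathbb P_n)$ around a deterministic point and subtracts the expansions. This requires

1. a lemma on the joint unconditional convergence of the original and the resampled process,
2. a continuous linear extension of the derivative to the whole space, and
3. two applications of the unconditional uniform delta-method, which in turn rests on the extended continuous mapping theorem.

More recently, Derumigny et al. (2025, Theorem 2.8, based on their Lemma B.1) showed that, under uniform differentiability, the random centering only has to be consistent. They also gave an outer almost sure version. Their definition of conditional convergence omits the asymptotic measurability that is part of the theorem of Munko and Dobler.

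In this paper, we prove the full theorem without 1–3. For each test function $h$, we construct a single deterministic Lipschitz function that dominates $h$ composed with *every* difference quotient of $\phi$ with a small step and a base point near $P=\lim\mathbb P_n$. The assumed conditional convergence applies directly to this function, and both parts of the conclusion follow by monotonicity.

The envelope is a variant of the classical one of Pasch and Hausdorff (Hausdorff, 1919). Approximating test functions is also a familiar way to prove mapping theorems; see Pollard (1984, Chapter IV) and, for the bootstrap, Kosorok (2008, Section 10.1.4). The closest argument we know is Lemma 2.3(b)(i) of Kojevnikov (2026), where the Pasch–Hausdorff envelope gives a bound of the same form as (7) below for probability kernels on Polish spaces. That lemma assumes that the maps have asymptotically small global moduli of continuity, which fails even for the difference quotients of $\phi(\theta)=\theta^2$. Here, the envelope is taken over all difference quotients at once, and its error is controlled on one side only and only under the limit law. No continuity or measurability of the quotients is then needed.

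Section 2 fixes the notation and definitions. Section 3 contains the proof. Applications and a limitation follow in Section 4, and Section 5 compares the argument with other routes.

## 2 Theoretical Framework and Preliminaries

### 2.1 Model and Notation

We work on a product probability space $(\Omega_1\times\Omega_2,\mathcal A_1\otimes\mathcal A_2,Q_1\otimes Q_2)$. The data $X_n$ are an arbitrary function of $\omega_1$, and the resampling randomness $M_n$ is an arbitrary function of $\omega_2$. Integration over $\omega_2$ for fixed $\omega_1$ is denoted by $\mathrm E_2$. The spaces $\mathbb D$ and $\mathbb E$ are normed, and $BL_1(\mathbb D)$ is the set of $1$-Lipschitz functions $\mathbb D\to[-1,1]$.

Every bounded real function $T$ on a probability space has a minimal measurable majorant. This is a bounded measurable $T^*\ge T$ such that $T^*\le U$ almost surely for every measurable $U\ge T$ (van der Vaart and Wellner, 2023, Lemma 1.2.1). We put $T_*:=-(-T)^*$.

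For $T$ on $\Omega_1\times\Omega_2$, the symbol $T^*$ refers to the product space, while $T^{2*}(\omega_1,\cdot)$ is the majorant of $T(\omega_1,\cdot)$ on $\Omega_2$. We write
$$\operatorname{gap}(T):=\mathrm E_2T^*-\mathrm E_2T_*=\mathrm E_2T^*+\mathrm E_2(-T)^*\ \ge 0 .$$
Since $-(-T)^{2*}\le T\le T^{2*}$ and $T_*\le T\le T^{2*}$, we have
$$\mathrm E_2T^{2*}\ge-\mathrm E_2(-T)^{2*},\qquad \mathrm E_2T^*\le \mathrm E_2T^{2*}+\operatorname{gap}(T).\tag{1}$$
Moreover, if $S$ and $T$ are bounded and $S\le T$ on $B\times\Omega_2$ for some $B\in\mathcal A_1$, then
$$\mathrm E_2S^{2*}\le \mathrm E_2T^{2*}\ \text{ everywhere on }B,\qquad \mathrm E_2S^{*}\le \mathrm E_2T^{*}\ \text{ almost surely on }B.\tag{2}$$
The first inequality follows from the minimality of $S^{2*}$. For the second, the function equal to $T^*$ on $B\times\Omega_2$ and to $\sup S$ elsewhere is a measurable majorant of $S$. It therefore dominates $S^*$ almost surely, and Fubini's theorem applies.

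### 2.2 Weak Convergence of Resampling Processes

Let $Z$ be a Borel measurable random element of $\mathbb D$. For arbitrary maps $Z_n$ into $\mathbb D$, weak convergence $Z_n\rightsquigarrow Z$ means that $\mathrm Ef(Z_n)^*\to\mathrm Ef(Z)$ for all bounded continuous $f$. We use the conditional version in the form given by Munko and Dobler (2024).

**Definition 1 (Conditional weak convergence).** Maps $Z_n:\Omega_1\times\Omega_2\to\mathbb D$ satisfy $Z_n\rightsquigarrow Z$ *conditionally on $X_n$ in outer probability* if
$$d(Z_n,Z):=\sup_{f\in BL_1(\mathbb D)}\big|\mathrm E_2f(Z_n)^{2*}-\mathrm Ef(Z)\big|\to0,\tag{C1}$$
$$\operatorname{gap}\big(f(Z_n)\big)\to0\quad\text{for each }f\in BL_1(\mathbb D),\tag{C2}$$
both in outer $Q_1$-probability.

### 2.3 Uniform Hadamard Differentiability

**Definition 2 (Uniform Hadamard differentiability).** Let $\phi:\mathbb D_\phi\subset\mathbb D\to\mathbb E$, let $P\in\mathbb D_\phi$, and let $\mathbb D_0\subset\mathbb D$ be a subspace. We call $\phi$ *uniformly Hadamard differentiable at $P$ tangentially to $\mathbb D_0$* if there is a continuous linear map $\phi_P':\mathbb D_0\to\mathbb E$ such that
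$$t_n^{-1}\big(\phi(\theta_n+t_nz_n)-\phi(\theta_n)\big)\to\phi'_P(x)$$
whenever $0\ne t_n\to0$, $\theta_n\to P$ and $z_n\to x\in\mathbb D_0$, with $\theta_n,\ \theta_n+t_nz_n\in\mathbb D_\phi$.

## 3 Main Results

Let $\phi$ be as in Definition 2. For $k\in\mathbb N$, we collect the rescaled increments of $\phi$ with base point near $P$ in the set
$$\Gamma_k:=\Big\{\big(r(\eta-\theta),\ r(\phi(\eta)-\phi(\theta))\big):\ r\ge k,\ \ \eta,\theta\in\mathbb D_\phi,\ \ \|\theta-P\|\le 1/k\Big\}\subset\mathbb D\times\mathbb E .$$
For $h\in BL_1(\mathbb E)$, define the envelope
$$h_k(x):=(-1)\vee\sup_{(z,y)\in\Gamma_k}\big\{h(y)-k\|x-z\|\big\},\qquad x\in\mathbb D .$$
It takes values in $[-1,1]$ and is a supremum of $k$-Lipschitz functions. Together with the choice $x=z$, this gives
$$h_k/k\in BL_1(\mathbb D),\qquad h(y)\le h_k(z)\quad\text{for all }(z,y)\in\Gamma_k.\tag{3}$$
The following lemma is the only place where differentiability is used.

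**Lemma 1.** *Let $Z$ be a Borel measurable random element with values in $\mathbb D_0$. There are constants $0\le\varepsilon_k\to0$ such that*
$$\mathrm Eh_k(Z)\le \mathrm Eh(\phi'_P(Z))+\varepsilon_k\qquad\text{for all }h\in BL_1(\mathbb E),\ k\in\mathbb N .$$

*Proof.* For $x\in\mathbb D_0$, put
$$\rho_k(x):=\sup_{h\in BL_1(\mathbb E)}\big(h_k(x)-h(\phi_P'(x))\big)^+\in[0,2].$$
As a supremum of continuous functions, $\rho_k$ is lower semicontinuous on $\mathbb D_0$, hence Borel measurable. The inequality holds with $\varepsilon_k:=\mathrm E\rho_k(Z)$. By dominated convergence, it remains to show that $\rho_k\to0$ pointwise.

Fix $x\in\mathbb D_0$ and $\delta>0$. For all large $k$,
$$(z,y)\in\Gamma_k,\quad\|z-x\|\le2/k\qquad\Longrightarrow\qquad\|y-\phi_P'(x)\|\le\delta.\tag{4}$$
Otherwise, there would be violating pairs for infinitely many $k$. Along them, $y=r(\phi(\theta+z/r)-\phi(\theta))$ with $r\to\infty$, $\theta\to P$ and $z\to x$, which contradicts Definition 2.

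For such large $k$ and any $h$, a pair with $\|z-x\|\le 2/k$ contributes at most $h(y)\le h(\phi'_P(x))+\delta$ to the supremum defining $h_k(x)$. Every other pair contributes less than $1-2=-1\le h(\phi_P'(x))$. Thus $\rho_k(x)\le\delta$. ∎

The next result is Theorem 4 of Munko and Dobler (2024). They assume in addition that both limits are separable and that $\mathbb G$ takes values in $\mathbb D_0$; neither assumption is needed.

**Theorem 1 (Conditional Delta-Method).** *Let $\phi:\mathbb D_\phi\subset\mathbb D\to\mathbb E$ be uniformly Hadamard differentiable at $P\in\mathbb D_\phi$ tangentially to $\mathbb D_0$, and let $r_n\to\infty$ be constants. Let*
$$\mathbb P_n=\mathbb P_n(X_n):\Omega_1\to\mathbb D_\phi,\qquad \widehat{\mathbb P}_n=\widehat{\mathbb P}_n(X_n,M_n):\Omega_1\times\Omega_2\to\mathbb D_\phi$$
*be arbitrary maps such that*

- **(A)** *$r_n(\mathbb P_n-P_n)\rightsquigarrow\mathbb G$ for a deterministic sequence $P_n\to P$ and a Borel measurable random element $\mathbb G$ of $\mathbb D$;*
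- **(B)** *$r_n(\widehat{\mathbb P}_n-\mathbb P_n)\rightsquigarrow\widehat{\mathbb G}$ conditionally on $X_n$ in outer probability, for a Borel measurable random element $\widehat{\mathbb G}$ with values in $\mathbb D_0$.*

*Then $r_n\big(\phi(\widehat{\mathbb P}_n)-\phi(\mathbb P_n)\big)\rightsquigarrow\phi_P'(\widehat{\mathbb G})$ conditionally on $X_n$ in outer probability.*

*Proof.* Write
$$Z_n:=r_n(\widehat{\mathbb P}_n-\mathbb P_n),\qquad Y_n:=r_n\big(\phi(\widehat{\mathbb P}_n)-\phi(\mathbb P_n)\big),\qquad Y:=\phi_P'(\widehat{\mathbb G}),$$
and let $D_n:=(1\wedge\|\mathbb P_n-P\|)^*$, with the majorant taken on $\Omega_1$. If $r_n\ge c>0$, then
$$\|\mathbb P_n-P\|\le\|P_n-P\|+\|r_n(\mathbb P_n-P_n)\|/c .$$
Hence (A) gives $\limsup_n\mathrm ED_n\le\mathrm E\big(1\wedge(\|\mathbb G\|/c)\big)$. Letting $c\to\infty$ shows that $D_n\to0$ in probability.

Fix $k$, let $n$ be so large that $r_n\ge k$, and put $B_n:=\{D_n<1/k\}\in\mathcal A_1$. On $B_n\times\Omega_2$, the pair $(Z_n,Y_n)$ lies in $\Gamma_k$. By (3) and Lemma 1 with $Z=\widehat{\mathbb G}$, every $h\in BL_1(\mathbb E)$ satisfies
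$$h(Y_n)\le h_k(Z_n)\quad\text{on }B_n\times\Omega_2,\tag{5}$$
$$\mathrm E_2h_k(Z_n)^{2*}\le \mathrm Eh_k(\widehat{\mathbb G})+k\,d(Z_n,\widehat{\mathbb G})\le\mathrm Eh(Y)+R_n,\tag{6}$$
where $R_n:=\varepsilon_k+k\,d(Z_n,\widehat{\mathbb G})$ does not depend on $h$.

By (2), (5) and (6), we have $\mathrm E_2h(Y_n)^{2*}\le\mathrm Eh(Y)+R_n$ everywhere on $B_n$. Applying this to $-h$ and using (1) gives $\mathrm E_2h(Y_n)^{2*}\ge\mathrm Eh(Y)-R_n$. Therefore
$$d(Y_n,Y)\le \varepsilon_k+k\,d(Z_n,\widehat{\mathbb G})\quad\text{on }B_n.\tag{7}$$

For a fixed $h$, the second inequalities in (1) and (2) turn (5) and (6) into
$$\mathrm E_2h(Y_n)^*\le \mathrm E_2h_k(Z_n)^*\le\mathrm Eh(Y)+R_n+\operatorname{gap}\big(h_k(Z_n)\big)$$
almost surely on $B_n$. Adding the same bound for $-h$ yields
$$\operatorname{gap}\big(h(Y_n)\big)\le2R_n+\operatorname{gap}\big(h_k(Z_n)\big)+\operatorname{gap}\big((-h)_k(Z_n)\big)\quad\text{almost surely on }B_n.\tag{8}$$

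Given $\delta>0$, choose $k$ with $2\varepsilon_k<\delta$ and let $n\to\infty$. Then $Q_1(B_n)\to1$. By (B), and since $h_k/k$ and $(-h)_k/k$ belong to $BL_1(\mathbb D)$, the right-hand sides of (7) and (8) converge in outer probability to $\varepsilon_k$ and $2\varepsilon_k$. So the left-hand sides exceed $\delta$ with outer probability tending to zero. This proves (C1) and (C2) for $Y_n$ and $Y$. ∎

The same proof covers the two refinements of Derumigny et al. (2025) mentioned in the introduction, with (C2) included. As usual, a sequence tends to zero *outer almost surely* if its absolute value is dominated by measurable variables that tend to zero almost surely.

**Corollary 1.** *Theorem 1 remains true if (A) is replaced by $\|\mathbb P_n-P\|\to0$ in outer probability. If this convergence and both conditions (C1) and (C2) in (B) hold outer almost surely, then so does the conclusion.*

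*Proof.* Assumption (A) was used only to obtain $D_n\to0$ in probability, which gives the first claim.

In the almost sure case, $D_n\to0$ almost surely, and $d(Z_n,\widehat{\mathbb G})\le\Delta_n$ for measurable $\Delta_n\to0$ almost surely. By (7),
$$d(Y_n,Y)\le\inf_{k\in\mathbb N}\big(\varepsilon_k+k\Delta_n+2\cdot1\{D_n\ge1/k\text{ or }r_n<k\}\big).$$
The right-hand side is measurable, and its limit superior is almost surely at most $\inf_k\varepsilon_k=0$. Likewise, (8) gives $\limsup_n\operatorname{gap}(h(Y_n))\le2\varepsilon_k$ almost surely for every $k$. ∎

## 4 Exemplary Applications and a Limitation

### 4.1 Permutation and pooled bootstrap

Consider $m\ge2$ independent i.i.d. samples with laws $\mu_j$ and sizes $n_j$, where $N=\sum_jn_j\to\infty$ and $n_j/N\to\lambda_j\in(0,1)$. Let $\mathcal F$ be $\mu_j$-Donsker with $\sup_{f\in\mathcal F}|\mu_jf|<\infty$ for every $j$. Let $\mathbb H_N$ be the pooled empirical measure and $H:=\sum_j\lambda_j\mu_j$.

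In $\mathbb D=(\ell^\infty(\mathcal F))^m$, take $r_n=\sqrt N$ and $\mathbb P_n=(\mathbb H_N,\dots,\mathbb H_N)$. Let $\widehat{\mathbb P}_n$ be the vector of the $m$ permutation, or pooled bootstrap, empirical measures. By Sections 2.1 and 2.2 of Munko and Dobler (2024), (A) and (B) hold with $P=(H,\dots,H)$ and a tight centered Gaussian process $\widehat{\mathbb G}$ satisfying
$$\mathrm E\big[\widehat{\mathbb G}_i(f)\,\widehat{\mathbb G}_j(g)\big]=\big(\lambda_i^{-1}1\{i=j\}-\kappa\big)\big(H(fg)-Hf\,Hg\big).$$
Here $\kappa=1$ for permutation and $\kappa=0$ for the pooled bootstrap. These limit theorems are only quoted, and play no part in Section 3.

For every $\phi$ that is uniformly Hadamard differentiable at $P$ tangentially to $\mathbb D$, Theorem 1 gives
$$\sqrt N\big(\phi(\widehat{\mathbb P}_n)-\phi(\mathbb H_N,\dots,\mathbb H_N)\big)\rightsquigarrow\phi'_P(\widehat{\mathbb G})$$
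conditionally in outer probability. This recovers their Corollaries 1 and 2.

### 4.2 Sequences of maps

The proof also yields a conditional extended continuous mapping theorem, whose apparent absence was noted by Bücher and Kojadinovic (2019, Section 5). Let $g_n:\mathbb D_n\subset\mathbb D\to\mathbb E$ be arbitrary and let $g:\mathbb D_0\to\mathbb E$ be continuous. Suppose that $g_{n_j}(z_j)\to g(x)$ whenever $n_j\to\infty$, $z_j\in\mathbb D_{n_j}$ and $z_j\to x\in\mathbb D_0$.

Take $\Gamma_k$ to be the union of the graphs of $g_n$ over $n\ge k$. Then (4), and hence Lemma 1, holds with $g$ in place of $\phi'_P$. Let $Z_n$ take values in $\mathbb D_n$ and converge conditionally in outer probability to a $\mathbb D_0$-valued $\widehat{\mathbb G}$. For $n\ge k$, (5)–(8) hold with $Y_n=g_n(Z_n)$, $Y=g(\widehat{\mathbb G})$ and $B_n=\Omega_1$. Thus $g_n(Z_n)\rightsquigarrow g(\widehat{\mathbb G})$ conditionally in outer probability.

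### 4.3 The role of uniformity

Implication (4) needs a base point $\theta$ that is free to move. Our argument therefore does not reprove the classical bootstrap delta-method (van der Vaart and Wellner, 2023, Theorem 3.10.11), in which the centering $P_n=P$ is fixed and ordinary Hadamard differentiability suffices. This is no loss relative to the theorem of Munko and Dobler, which assumes uniform differentiability.

## 5 Discussion

Beyond the definitions, the proof of Theorem 1 uses only the existence of measurable majorants and basic integration theory. The steps 1–3 listed in the introduction disappear because $\phi$ is never linearized at a sample quantity. Its derivative is evaluated only at the limit $\widehat{\mathbb G}$, which lies in $\mathbb D_0$.

There is another short route if one is willing to quote the unconditional theory. One passes to almost surely convergent subsequences, fixes the data, and applies the unconditional uniform delta-method on $\Omega_2$. Beutner and Zähle (2016, Theorem 2.3) fix the data in this way in the almost sure case. That route leaves the main work to the extended continuous mapping theorem and to the metrization of weak convergence by the bounded Lipschitz distance. It also gives only (C1), since (C2) concerns measurability in both coordinates jointly. We have not compared our argument with the proof of Lemma B.1 in Derumigny et al. (2025), whose notion of convergence is (C1) alone.

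In the present proof, uniformity over test functions comes from the single integral $\mathrm E\rho_k(\widehat{\mathbb G})$, and both (C1) and (C2) come from the pointwise inequality (5).
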